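# The exact price of unknown and unequal covariances in testing normal mean vectors with large dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** The limiting maximin power, over all level $\alpha$ tests, is determined for normal mean vectors when the dimension $p$ is proportional to the sample sizes and the Mahalanobis noncentrality is at least $\tau\sqrt p$. For two samples, let $n_i/p\to\nu_i$, with $\nu_1\le\nu_2$ and $\nu_1+\nu_2>1$, and let the condition number of $\Sigma_1^{-1}\Sigma_2$ be at most a given constant $\kappa$. The limit is $\Phi(\tau/\sqrt{2d}-z_\alpha)$, where

$$d=\max_{1\le k\le\kappa}\left\{\frac{(\nu_1+k\nu_2)^2}{\nu_1+\nu_2-1}-\nu_1-k^2\nu_2\right\}.$$

The dimension may exceed both sample sizes. If $\nu_1>1$, Bennett's test is asymptotically maximin exactly when $\kappa\ge\nu_1/(\nu_1-1)$. The corresponding constants are found for one sample with bounded condition number and for one-way MANOVA with unrestricted covariances. The bounds are attained by tests of exact size.

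**Keywords** High-dimensional inference · Behrens–Fisher problem · MANOVA · Maximin power

## 1 Introduction

Let $X_{ik}\sim N_p(\mu_i,\Sigma_i)$, $k=1,\dots,n_i$, $i=1,\dots,g$, be independent, with unknown $\Sigma_i\succ0$. The hypothesis $H_0$ is $\mu_1=0$ if $g=1$, and $\mu_1=\dots=\mu_g$ if $g\ge2$. Departure from it is measured by the noncentrality

$$\Delta=n_1\mu_1'\Sigma_1^{-1}\mu_1\quad(g=1),\qquad \Delta=\min_\mu\sum_{i=1}^g n_i(\mu_i-\mu)'\Sigma_i^{-1}(\mu_i-\mu)\quad(g\ge2).$$

Ahmad (2019) proposed statistics $T_g$ for these hypotheses, allowing $p>n_i$, unequal $\Sigma_i$ and unequal $n_i$, with $p/n_i$ convergent. They use Euclidean distances and dispense with inverse covariance matrices. Our aim is to find exactly how much power any test can guarantee in this regime, and hence how far $T_g$ can be improved.

Write $\operatorname{cond}$ for the ratio of the largest to the smallest eigenvalue. Let $\Theta_g(\tau,\kappa)$ consist of the parameters with $\Delta\ge\tau\sqrt p$ and

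$$\operatorname{cond}(\Sigma_1)\le\kappa\quad(g=1),\qquad \max_{i,l}\operatorname{cond}(\Sigma_i^{-1}\Sigma_l)\le\kappa\quad(g\ge2).$$

For $g\ge2$, $\kappa$ limits only the heteroscedasticity. Thus $\kappa=1$ means proportional but otherwise arbitrary covariances, and $\kappa=\infty$ means no restriction. We study

$$\beta_g(\tau,\kappa)=\sup_\varphi\ \inf_{\Theta_g(\tau,\kappa)}E\varphi,$$

where $\varphi$ ranges over all, possibly randomized, tests of level $\alpha$ under $H_0$.

For $p<\min n_i$, exact tests include Hotelling's $T^2$ and its Behrens–Fisher versions due to Bennett (1951) and Anderson (1963), which use the pairing of Scheffé (1943). Giri and Kiefer (1964) proved local minimaxity of $T^2$ in fixed dimension, and Bai and Saranadasa (1996) found its power in proportional dimension. For Euclidean tests, see also Chen and Qin (2010) and Wang and Xu (2022). Blanchard and Fermanian (2021) give minimax Euclidean separation up to constants.

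Closer to the present work are the ridge tests of Chen et al. (2011), Li et al. (2020) and Wang (2026). Li et al. choose the ridge parameter by a minimax criterion within that family. Wang (2027) obtains maximin powers under spiked covariances with $n=o(p)$, for Euclidean shifts orthogonal to the spikes. To our knowledge, the dependence of $\beta_g$ on $\kappa$, and its value for heteroscedastic MANOVA, have not been determined.

Section 2 treats one and two samples, and Sect. 3 several samples. Section 4 evaluates the constants and Sect. 5 discusses their scope. Proofs are collected in the Appendix.

## 2 The one- and two-sample bounds

One construction serves for every $g$. Orthonormal contrasts within sample $i$, divided by $\sqrt{n_i}$, give independent vectors $Y_{il}\sim N(0,A_i)$, $l=1,\dots,n_i-1$, where $A_i=\Sigma_i/n_i$. They are independent of the sample means.

Put $b_1=1$ if $g=1$. Otherwise, let $b_1,\dots,b_{g-1}$ be the standard basis of $\mathbb R^{g-1}$ and $b_g=-\sum_{i<g}b_i$. Then

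$$D_0=\sum_i b_i\otimes\overline X_i\sim N(\delta,\Omega),\qquad \Omega=\sum_i b_ib_i'\otimes A_i,\qquad \Delta=\delta'\Omega^{-1}\delta .$$

Reserve $j=\lfloor\sqrt p\rfloor$ contrasts in each sample, and put $m_i=n_i-1-j$ and

$$D_l=\sum_i b_i\otimes Y_{il}\quad(1\le l\le j),\qquad S_i=b_ib_i'\otimes\sum_{l>j}Y_{il}Y_{il}' .$$

For nonnegative weights, to be chosen as functions of $S_1,\dots,S_g$, define

$$M=t_0I+\sum_{i=1}^g t_iS_i,\qquad r_i=m_i-t_i\operatorname{tr}(S_iM^{-1}). \tag{1}$$

We call $r_i$ the residual degrees of freedom of sample $i$. With $W_l=D_l'M^{-1}D_l$, the test is

$$\varphi=\min\Big\{1,\ \big[\alpha(j+1)-\#\{1\le l\le j:W_l\ge W_0\}\big]_+\Big\}. \tag{2}$$

Under $H_0$, the vectors $D_0,\dots,D_j$ are iid and independent of $M$. The count in (2) is then uniform on $\{0,\dots,j\}$, so that $E\varphi=\alpha$ for all $\Sigma_i$. This calibration by reserved Scheffé contrasts also appears in Wang (2027). What is specific to our tests is the choice of weights.

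**Assumption 1** The populations are normal, and $g$, $\alpha\in(0,1)$, $\tau>0$ and $\kappa$ are fixed.

**Assumption 2** As $p\to\infty$, $n_i/p\to\nu_i\in(0,\infty)$, with $\nu_1\le\dots\le\nu_g$.

Let $z_\alpha=\Phi^{-1}(1-\alpha)$ and

$$\Pi(d)=\Phi\big(\tau/\sqrt{2d}-z_\alpha\big),\qquad \kappa_*=\begin{cases}\nu_1/(\nu_1-1),&\nu_1>1,\\ \infty,&\nu_1\le1.\end{cases}$$

A Chi-square test with $dp$ degrees of freedom and noncentrality $\tau\sqrt p$ has limiting power $\Pi(d)$, so $dp$ is an effective dimension.

### 2.1 The one-sample case

Take $M=(1-t)I+tS_1$, where $t$ is the largest number in $[0,1]$ for which $M$ is nonsingular and $r_1\ge m_1/\kappa$. Since $r_1$ decreases continuously from $m_1$ to $(m_1-p)_+$, either $r_1=m_1/\kappa$ or $t=1$. The following theorem is proved in Appendix B.1.

**Theorem 3** *Under Assumptions 1–2, with $g=1$ and $1\le\kappa<\infty$,*

$$\beta_1(\tau,\kappa)\to\Pi(d_1),\qquad d_1=\max_{1\le k\le\kappa}\{k^2-\nu_1(k-1)^2\}.$$

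*The maximum is at $k=\min(\kappa,\kappa_*)$. The test (2), with the weights above, attains the limit.*

**Remark 4** For normal data with bounded condition number, Ahmad's standardized $T_1$ is asymptotically equivalent to the Chen–Qin statistic. Its local power is

$$\Phi\Big(n_1\|\mu_1\|^2\big/\sqrt{2\operatorname{tr}\Sigma_1^2}-z_\alpha\Big)+o(1)$$

(Chen and Qin 2010). The worst case is $\Pi(\kappa^2)$, reached at $\Sigma_1=\operatorname{diag}(1,\kappa,\dots,\kappa)$ with $\mu_1$ on the first axis. For $\nu_1\le1$, the noncentrality that $T_1$ needs to guarantee a given power can therefore be reduced by the factor $\{1-\nu_1(1-1/\kappa)^2\}^{1/2}$, and no further.

### 2.2 The two-sample case

Let $m_1+m_2>p$ and $M=tS_1+S_2$, $t>0$. Then $r_i>0$ almost surely and $r_1+r_2=m_1+m_2-p$. Put

$$\psi(t)=\frac{t\,r_1}{r_2},\qquad k(t)=\frac{r_2/m_2}{r_1/m_1},$$

and choose $t$ as the smallest solution of

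$$\operatorname{median}\{\psi(t),\ k(t)/\kappa,\ \kappa k(t)\}=1. \tag{3}$$

We show in Lemma 10 that $M^{-1}$ acts like $(tr_1A_1+r_2A_2)^{-1}$. So $\psi=1$ reproduces the metric $\Omega^{-1}$, up to scale. Rule (3) does this unless it would push $k(t)$ outside $[1/\kappa,\kappa]$.

A solution exists. As $t\to\infty$, we have $k(t)\to\infty$ if $m_1\le p$, whereas $\psi(t)\to\infty$ and $k(t)\to m_1/(m_1-p)>1$ if $m_1>p$. In both cases the median eventually exceeds 1. By symmetry it is below 1 for small $t$.

The resulting test is affine invariant. Our main theorem is proved in Appendix B.2.

**Theorem 5** *Let Assumptions 1–2 hold, with $g=2$ and $1\le\kappa<\infty$. If $\nu_1+\nu_2>1$, then*

$$\beta_2(\tau,\kappa)\to\Pi(d_2),\qquad d_2=\max_{1\le k\le\kappa}f(k),\qquad f(k)=\frac{(\nu_1+k\nu_2)^2}{\nu_1+\nu_2-1}-\nu_1-k^2\nu_2,$$

*and the test (2)–(3) attains the limit. If $\nu_1+\nu_2\le1$, then $\beta_2(\tau,\kappa)\to\alpha$.*

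Since

$$f'(k)=\frac{2\nu_2\{\nu_1-k(\nu_1-1)\}}{\nu_1+\nu_2-1},$$

the function $f$ increases strictly up to $\kappa_*$, and the maximum is again at $\min(\kappa,\kappa_*)$. For $\nu_1>1$, Bennett's test is a $T^2$ test with noncentrality $\Delta$ and $\min n_i-1$ degrees of freedom. Its limiting power at $\Delta=\tau\sqrt p$ is $\Pi(\nu_1/(\nu_1-1))$ (Bai and Saranadasa 1996). As $f(\kappa_*)=\nu_1/(\nu_1-1)$, we obtain three regimes.

**Corollary 6** *In Theorem 5, let $\nu_1+\nu_2>1$.*

1. *If $\nu_1>1$, Bennett's test is asymptotically maximin if and only if $\kappa\ge\nu_1/(\nu_1-1)$.*
2. *If $\nu_1=1$, then $d_2=2\kappa-1+1/\nu_2$.*
3. *If $\nu_1<1$, then $d_2/\kappa^2\to\nu_2(1-\nu_1)/(\nu_1+\nu_2-1)$ as $\kappa\to\infty$.*

Thus the noncentrality needed for a given power is bounded in $\kappa$ in the first regime, grows like $\sqrt\kappa$ in the second, and grows like $\kappa$ in the third.

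**Remark 7** Take $\Sigma_1=\Sigma_2=\operatorname{diag}(1,L,\dots,L)$ and a shift along the first axis with $\Delta=\tau\sqrt p$. As in Remark 4, $T_2$ has limiting power $\Pi(L^2)$. Since $L$ is arbitrary, $T_2$ guarantees no limiting power above $\alpha$, even for $\kappa=1$. The test (2)–(3) guarantees $\Pi(d_2)>\alpha$ whenever $\nu_1+\nu_2>1$. This includes designs with $p>\max n_i$, in which Ahmad (2019, Sect. 6) gives up affine invariance.

## 3 Multi-sample bound: one-way MANOVA

We now let $g\ge2$ and allow arbitrary heteroscedasticity. If all $m_i>p$, take $t_0=0$ and choose the other weights in (1) so that

$$t_ir_i=1,\qquad i=1,\dots,g. \tag{4}$$

Since $S_i$ has rank $p$, we have $m_i-p\le r_i\le m_i$. The continuous map $t\mapsto(1/r_i)_i$ therefore sends the box $\prod_i[1/m_i,\,1/(m_i-p)]$ into itself, and Brouwer's theorem gives a solution. We take the lexicographically smallest one. The next theorem is proved in Appendix B.3.

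**Theorem 8** *Let Assumptions 1–2 hold, with $g\ge2$. If $\nu_1>1$ and $\kappa_*^2\le\kappa\le\infty$, then*

$$\beta_g(\tau,\kappa)\to\Pi(d_g^*),\qquad d_g^*=\sum_{i=1}^{g-1}\frac{\nu_i}{\nu_i-1},$$

*and the test (2), (4) attains the limit. If $\nu_1\le1$, then $\beta_g(\tau,\infty)\to\alpha$.*

**Remark 9** The size of the largest sample does not enter $d_g^*$. Anderson's (1963) exact test applies $T^2$ in dimension $(g-1)p$. It needs $\min n_i>(g-1)p$, and for $\nu_1>g-1$ its constant is $(g-1)\nu_1/(\nu_1-g+1)$. This exceeds $d_g^*$ for every $g\ge3$. The optimality of Bennett's test thus does not extend to its classical multi-sample version.

## 4 Numerical values

Table 1 evaluates the two-sample constant from Theorems 5 and 8. The first three rows have the ratios of the designs $(n_1,n_2,p)=(20,40,50)$, $(50,100,100)$ and $(50,100,50)$ in Ahmad (2019, Table 1). With known covariances, the Chi-square test has $d=1$.

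**Table 1** Effective dimension per coordinate for two samples

| $(\nu_1,\nu_2)$ | $\kappa=1$ | $\kappa=2$ | $\kappa=4$ | $\kappa=\infty$ |
|---|---|---|---|---|
| (0.4, 0.8) | 6 | 16.4 | 51.6 | $\infty$ |
| (0.5, 1) | 3 | 8 | 24 | $\infty$ |
| (1, 2) | 1.5 | 3.5 | 7.5 | $\infty$ |
| (2, 4) | 1.2 | 2 | 2 | 2 |

## 5 Discussion and remarks

The asymptotically least favourable alternatives are simple. Each covariance matrix is spherical except for a reduced variance in one unknown direction, and the mean shift lies in that direction. In the two-sample problem, no other heteroscedasticity with the same $\kappa$ lowers the maximin power further.

The upper bounds on power persist in any non-normal model that contains the normal one. Attainment is proved only under normality. The one- and two-sample tests use $\kappa$, although their size is exact whether or not the bound $\kappa$ is true. For $g\ge3$ and finite $\kappa<\kappa_*^2$, we have not determined the constant.

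## A Auxiliary results

Below, $c$ and $C$ are positive constants free of $p$, and "whp" means with probability tending to one. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We use the following standard facts.

- **(F1)** The $\min(m,q)$ singular values of an $m\times q$ standard normal matrix lie in $[\,|\sqrt m-\sqrt q|-x,\ \sqrt m+\sqrt q+x\,]$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek 2001).
- **(F2)** For a standard normal vector $Z$ and a smooth vector field $F$, $E(Z'F-\operatorname{div}F)^2\le E\|F\|^2+E\|\nabla F\|_F^2$ (Bellec and Zhang 2021). For smooth scalar $F$, the Gaussian Poincaré inequality gives $\operatorname{Var}F\le E\|\nabla F\|^2$.
- **(F3)** For a centred normal vector $Z$ and a symmetric convex set $K$, $P(Z+x\delta\in K)$ is nonincreasing in $x\ge0$ (Anderson 1955).

### A.1 The weighted inverse

For $U_i\succeq0$ with $\sum_iU_i\preceq I$ and $\operatorname{tr}U_i<m_i$, and for symmetric $V$, define

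$$N(V)=\max_{\xi\in\mathbb R^g}\Big\{\big\|V+\sum_i\xi_iU_i\big\|_F^2-\sum_im_i\xi_i^2\Big\}. \tag{5}$$

Since $\operatorname{tr}(U_iU_l)\ge0$ and $2x_ix_l\le x_i^2+x_l^2$,

$$\big\|\sum_ix_iU_i\big\|_F^2\le\sum_ix_i^2\operatorname{tr}U_i. \tag{6}$$

So the maximand in (5) is strictly concave in $\xi$. The function $N$ is convex and homogeneous of degree two.

The next lemma is a deterministic equivalent of a familiar kind (cf. Benaych-Georges and Couillet 2016). We prove it because we need data-dependent weights and a possibly zero ridge.

**Lemma 10** *Let $p\le q\le Cp$ and $m_i/p\to\nu_i\in(0,\infty)$. Let $\Lambda_i$ and $\Omega$ be deterministic positive semidefinite $q\times q$ matrices of norm at most $C$. Let $S_i=Y_i'Y_i$, where $Y_i=p^{-1/2}Z_i\Lambda_i^{1/2}$ and the $Z_i$ are independent $m_i\times q$ standard normal matrices. Define $M$ and $r_i$ by (1), with arbitrary random $t_0,\dots,t_g\in[0,C]$. Suppose that, whp,*

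$$M\succeq cI,\qquad t_0I+\sum_it_i\Lambda_i\succeq cI. \tag{7}$$

*Put $H=M^{-1}$ and*

$$R=t_0I+\sum_i\frac{t_ir_i}{p}\Lambda_i,\qquad U_i=\frac{t_ir_i}{p}R^{-1/2}\Lambda_iR^{-1/2},\qquad V=R^{-1/2}\Omega R^{-1/2}.$$

*Then $r_i/p$ is bounded away from zero whp, and:*

(i) *$u'Hu=u'R^{-1}u+o_P(1)$ for deterministic unit vectors $u$, and $\operatorname{tr}H=\operatorname{tr}R^{-1}+o_P(p)$;*

(ii) *$\operatorname{tr}U_i=m_i-r_i+o_P(p)$;*

(iii) *$\operatorname{tr}\{(\Omega H)^2\}=N(V)+o_P(p)$.*

*Proof* First fix deterministic weights, $s\in[0,1]$ and $\varepsilon>0$. Put

$$G=(M+s\Omega+\varepsilon I)^{-1},\qquad \tilde r_i=m_i-t_i\operatorname{tr}(S_iG),\qquad E_i=(S_i-\tilde r_i\Lambda_i/p)\,G.$$

For unit vectors $u,v$, consider the field $F(Z_i)=p^{-1/2}Y_iGu\,v'\Lambda_i^{1/2}$. The differential

$$d(Y_iGu)=(I-t_iY_iGY_i')(dY_i)Gu-t_iY_iG(dY_i)'Y_iGu$$

gives

$$\langle Z_i,F\rangle=v'S_iGu,\qquad \operatorname{div}F=p^{-1}\{\tilde r_i\,v'\Lambda_iGu-t_i\,v'\Lambda_iGS_iGu\}.$$

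Also $\|F\|_F^2\le C_\varepsilon\|Y_i\|^2/p$, and $\nabla F$ has rank at most $m_i$ and norm at most $C_\varepsilon(1+\|Y_i\|^2)/p$. By (F1) and (F2),

$$E(v'E_iu)^2\le C_\varepsilon/p. \tag{8}$$

Let $B$ be the inverse of a linear combination of $I,\Omega,\Lambda_1,\dots,\Lambda_g$, with the coefficients and $\|B\|$ bounded by any fixed constant. Let $K$ be deterministic with bounded norm. By (8),

$$u'BE_iu=o_P(1),\qquad p^{-1}\operatorname{tr}(KBE_i)=o_P(1), \tag{9}$$

where the second statement follows by summing over an orthonormal basis.

On the event $\max_i\|S_i\|\le C$, which holds whp, both expressions in (9) are Lipschitz in the weights, in $s$ and in the coefficients of $B$, with constants free of $p$. A finite net makes (9) uniform in these variables, so random values may be substituted. On $M\succeq cI$, replacing $\varepsilon$ by zero changes $E_i$ by at most $C\varepsilon$ in norm. Hence (9) holds with $\varepsilon=0$ and the given random weights, uniformly in $s$.

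For $\varepsilon=0$, write $H_s$ and $r_i(s)$ for $G$ and $\tilde r_i$, and put

$$R_s=t_0I+s\Omega+\sum_it_ir_i(s)\Lambda_i/p.$$

Taking $K=B=I$ in (9) and multiplying by $t_i$ gives

$$m_i=r_i(s)\{1+t_i\operatorname{tr}(\Lambda_iH_s)/p\}+o_P(p). \tag{10}$$

Thus $r_i(s)\ge cp$ and, by (7), $R_s\succeq cI$ whp. Now $\sum_it_iE_i=I-R_sH_s$. Taking $B=R_s^{-1}$ gives (i) and

$$\operatorname{tr}(KH_s)=\operatorname{tr}(KR_s^{-1})+o_P(p). \tag{11}$$

Equations (10) and (11), with $K=\Lambda_i$ and $s=0$, give (ii).

The remainders in (10) and (11) are $o_P(p)$ uniformly in $s$, and their second derivatives are uniformly $O_P(p)$. Their first derivatives at zero are therefore $o_P(p)$. Put $\xi_i=r_i'(0)/r_i=O_P(1)$ and $X=V+\sum_i\xi_iU_i$. Differentiating (11), and then (10), yields

$$\operatorname{tr}(KH\Omega H)=\operatorname{tr}(R^{-1/2}KR^{-1/2}X)+o_P(p),\qquad m_i\xi_i=\operatorname{tr}(U_iX)+o_P(p).$$

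Consequently,

$$\operatorname{tr}\{(\Omega H)^2\}=\operatorname{tr}(VX)+o_P(p)=\|X\|_F^2-\sum_im_i\xi_i^2+o_P(p).$$

At this $\xi$, the gradient of the maximand in (5) is $o_P(p)$. Its Hessian is at most $-cpI$ whp, by (6) and (ii). This proves (iii). ∎

### A.2 Bounds for the variance and the power

**Lemma 11** *In (5), put $P_i=\operatorname{tr}U_i$ and $e_i=m_iP_i/(m_i-P_i)$.*

(a) *If $\sum_iU_i=I$, then $N(I)\le\sum_ie_i$.*

(b) *Let $g=2$, $U_i\succ0$, $U_1+U_2=I$ and $\operatorname{cond}(U_2^{-1}U_1)\le\kappa$. If $V=\gamma_1U_1+\gamma_2U_2$ with $\gamma_1\ge\gamma_2>0$, then*
$$N(V)\le\lambda_{\min}(V)^2(e_1+\kappa^2e_2).$$

(c) *Let $g=1$, $0\prec U_1\prec I$ and $\operatorname{cond}\{(I-U_1)^{-1}U_1\}\le\kappa$. If $V$ is a positive multiple of $U_1$, then*
$$N(V)\le\lambda_{\min}(V)^2\{e_1+\kappa^2\operatorname{tr}(I-U_1)\}.$$

*Proof* Part (a) follows from (6) and the identity

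$$\max_x\{P_ix^2-m_i(x-1)^2\}=e_i. \tag{12}$$

For (b), write $1/\lambda_{\min}(U_1)=1+\omega$. Since $V=\gamma_2I+(\gamma_1-\gamma_2)U_1$, the matrix $V/\lambda_{\min}(V)$ is a convex combination of $I$ and $(1+\omega)U_1$. By convexity and (a), it suffices to bound $N((1+\omega)U_1)$.

The smallest eigenvalue of $U_2^{-1}U_1$ is $1/\omega$, so $\omega U_1\preceq\kappa U_2$. With $v=\operatorname{tr}(U_1U_2)$ and $a=\omega P_1$, this gives

$$a\le\kappa P_2,\qquad \omega(P_1-v)=\omega\operatorname{tr}U_1^2\le\kappa v. \tag{13}$$

Put $x_1=1+\omega+\xi_1$ and $x_2=\xi_2$. The maximand in (5) equals

$$P_1x_1^2+P_2x_2^2-v(x_1-x_2)^2-m_1(x_1-\omega-1)^2-m_2x_2^2 .$$

Use $-v(x_1-x_2)^2\le a^2/v-2a(x_1-x_2)$ to separate the variables. Then maximize over $x_2$, and over $x_1$ by (12) with $x=x_1-\omega$. The result is

$$N((1+\omega)U_1)\le e_1-\omega^2P_1+\frac{a^2}{v}+\frac{a^2}{m_2-P_2}=e_1+a\,\frac{\omega(P_1-v)}{v}+\frac{a^2}{m_2-P_2}.$$

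By (13), this is at most $e_1+\kappa^2P_2+\kappa^2P_2^2/(m_2-P_2)=e_1+\kappa^2e_2$.

For (c), repeat the calculation with $U_2=I-U_1$ and $x_2=0$. The term $a^2/(m_2-P_2)$ is then absent. ∎

**Lemma 12** *Consider a sequence of alternatives with $\Delta\ge\tau\sqrt p$. Suppose that, after a linear change of coordinates and a rescaling of the $S_i$ and the weights, Lemma 10 applies with $\Omega=\operatorname{Cov}(D_0)\succeq cI$. If*

$$N(V)\le\lambda_{\min}(V)^2\,dp+o_P(p), \tag{14}$$

*then the test (2) satisfies $\liminf E\varphi\ge\Pi(d)$.*

*Proof* The test is nondecreasing in $W_0$, so by (F3) we may take $\Delta=\tau\sqrt p$. Then $\|\delta\|^2=O(\sqrt p)$.

Condition on the $S_i$ and put $\sigma^2=2\operatorname{tr}\{(\Omega H)^2\}$. Whp, the eigenvalues of $\Omega H$ lie in $[c,C]$. By Lyapunov's theorem, the conditional law of $\{W_l-\operatorname{tr}(\Omega H)\}/\sigma$, $l\ge1$, tends to $N(0,1)$. The same holds for $\{W_0-\operatorname{tr}(\Omega H)-\delta'H\delta\}/\sigma$, because $\delta'H(D_0-\delta)=O_P(p^{1/4})$. The $W_l$ are conditionally independent and $j\to\infty$, so

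$$E\varphi=E\,\Phi(\delta'H\delta/\sigma-z_\alpha)+o(1).$$

By Lemma 10(i),

$$\delta'H\delta=\delta'R^{-1}\delta+o_P(\sqrt p)\ge\lambda_{\min}(V)\Delta+o_P(\sqrt p).$$

Since $\lambda_{\min}(V)\ge c$ whp, Lemma 10(iii) and (14) finish the proof. ∎

### A.3 Least favourable mixtures

We use the rank-one prior by which Kiefer and Schwartz (1965) proved admissibility of $T^2$. We give it a different strength in each sample and add a Gaussian factor.

Fix $h_i\in[0,1)$ with $\sum_i\nu_ih_i<1$, and put

$$t_0=1-\sum_i\nu_ih_i,\qquad t_i=\frac{h_i}{1-h_i},\qquad b=1-\sum_i\nu_ih_i^2,\qquad d(h)=\frac{b}{(1-h_1)^2}.$$

For $\eta\in\mathbb R^p$ and $w\ge0$, let $\Gamma_i=(I+t_i\eta\eta')^{-1}$ and $\delta=w\Gamma_1\eta$. Suppose we observe, independently, $x\sim N(\delta,\Gamma_1)$ and $m_i$ vectors from $N(0,\Gamma_i)$ for each $i$, where now the $m_i$ are any integers with $m_i/p\to\nu_i$. Give $\eta$ the density

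$$\pi_w(\eta)\propto\exp\{-pt_0\|\eta\|^2/2+\delta'\Gamma_1^{-1}\delta/2\}\,|\Gamma_1|^{1/2}\prod_i|\Gamma_i|^{m_i/2}.$$

Let $Q_0$ be the marginal law of the data for $w=0$. For fixed $\tau'>0$, let $Q_1$ be the marginal law for $w^2=\tau'\sqrt p/(1-h_1)$.

**Lemma 13** *For large $p$ both priors are proper, and $\|\eta\|\to1$ in probability under each. Under the second, $\delta'\Gamma_1^{-1}\delta/\sqrt p\to\tau'$ in probability. With $s=\tau'/\sqrt{2d(h)}$, there are constants $\ell_p$ and statistics $\zeta_p$ such that*

$$\log(dQ_1/dQ_0)=\ell_p+s\zeta_p+o_P(1)$$

*under both laws, where $\zeta_p\xrightarrow{\mathcal D}N(0,1)$ under $Q_0$ and $\zeta_p\xrightarrow{\mathcal D}N(s,1)$ under $Q_1$.*

*Proof* The density of $y=\log\|\eta\|^2$ is proportional to $\exp\{pL_p(y)/2\}$. Here $L_p(y)\le y-t_0e^y/2$ for large $p$, and $L_p$ converges locally uniformly to

$$y-t_0e^y-\sum_i\nu_i\log(1+t_ie^y).$$

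This function is strictly concave with its maximum at zero. So the priors are proper and $\|\eta\|\to1$. The second assertion follows from $\delta'\Gamma_1^{-1}\delta=w^2\|\eta\|^2/(1+t_1\|\eta\|^2)$.

Let $pS_i$ be the sum of outer products of the $m_i$ centred vectors, and put $M=t_0I+\sum_it_iS_i$ and $B=pM+t_1xx'$. The prior cancels the normalizing factors of the likelihood. Hence the marginal density, relative to standard normal data, is proportional to

$$\int\exp(-\eta'B\eta/2+w\eta'x)\,d\eta\ \propto\ |B|^{-1/2}\exp(w^2x'B^{-1}x/2).$$

With $H=M^{-1}$ and $W=x'Hx$, we obtain exactly

$$\log\frac{dQ_1}{dQ_0}=\text{const}+\frac{w^2W}{2(p+t_1W)}. \tag{15}$$

To find the law of $W$, condition on a sequence $\eta$ with $\|\eta\|\to1$. Apply Lemma 10 with $\Lambda_i=\Gamma_i$ and $\Omega=\Gamma_1$; condition (7) holds because $t_0>0$. On $\eta^\perp$, the matrix $R$ equals $\rho I$, where $\rho=t_0+\sum_it_ir_i/p$. Part (ii) gives $r_i/p=\nu_i\rho/(\rho+t_i)+o_P(1)$, and therefore

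$$1=\frac{t_0}{\rho}+\sum_i\frac{\nu_it_i}{\rho+t_i}+o_P(1).$$

The function on the right is strictly decreasing in $\rho$ and equals 1 at $\rho=1$. Thus $\rho\to1$ and $t_ir_i/p\to\nu_ih_i$. The eigenvalue of $R$ along $\eta$ tends to $t_0+\sum_i\nu_ih_i(1-h_i)=b$. Parts (i) and (iii) now give, in probability,

$$\frac{\operatorname{tr}H}{p}\to1,\qquad \frac{\operatorname{tr}\{(\Gamma_1H)^2\}}{p}\to\max_\xi\Big\{\big(1+\sum_i\nu_ih_i\xi_i\big)^2-\sum_i\nu_i\xi_i^2\Big\}=\frac1b .$$

Under the second prior, $\|\delta\|^2/\sqrt p\to\tau'(1-h_1)$, so that $\delta'H\delta/\sqrt p\to\tau'(1-h_1)/b$.

We also need a centring that is free of $\eta$. Build $H^0$ from the same standard normal matrices as $H$, but with every $\Gamma_i$ replaced by $I$. The difference $H-H^0$ has bounded rank and norm, so $\operatorname{tr}(\Gamma_1H)=\operatorname{tr}H^0+O(1)$. The squared gradient of $\operatorname{tr}H^0$ in $Z_i$ is at most $4t_i\operatorname{tr}\{(H^0)^3\}/p=O(1)$. By (F2),

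$$\operatorname{tr}(\Gamma_1H)=a_p+O_P(1),\qquad a_p=E\operatorname{tr}H^0,\qquad a_p/p\to1.$$

As in Lemma 12, the conditional central limit theorem shows that $\zeta_p=(W-a_p)/\sqrt{2p/b}$ has the stated limits. Finally, expand (15) about $W=a_p$. The coefficient of $\zeta_p$ tends to $\tau'(1-h_1)/\sqrt{2b}=s$, and the quadratic remainder is $O_P(p^{-1/2})$. ∎

By the Neyman–Pearson lemma, every sequence of tests with $E_{Q_0}\varphi\le\alpha$ therefore satisfies

$$\limsup E_{Q_1}\varphi\le\Phi\big(\tau'/\sqrt{2d(h)}-z_\alpha\big). \tag{16}$$

## B Main proofs

For attainment, it suffices to verify (7) and (14) along an arbitrary sequence of alternatives. For the upper bounds we take $\tau'>\tau$, check that the alternative prior gives $\Theta_g(\tau,\kappa)$ probability tending to one, and let $\tau'\downarrow\tau$. The constant test shows that always $\beta_g\ge\alpha$.

### B.1 Proof of Theorem 3

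*Upper bound.* Take $k=1$ or $1<k<\min(\kappa,\kappa_*)$, and put $h_1=1-1/k$. Then $\nu_1h_1<1$. Apply Lemma 13 with $A_1=\Gamma_1$, $\mu_1=\delta$, $x=\overline X_1$ and all $n_1-1$ contrasts.

The condition number of $\Sigma_1$ tends to $k$, and it equals 1 if $k=1$. Also $d(h)=k^2-\nu_1(k-1)^2$. This quadratic increases up to $\kappa_*$ and decreases afterwards. Letting $k\to\min(\kappa,\kappa_*)$ in (16) gives $\limsup\beta_1\le\Pi(d_1)$.

*Condition (7).* By scale invariance, assume $I\preceq A_1\preceq\kappa I$. Normalize $S_1$ as in Lemma 10, with $\Lambda_1=A_1$, and scale the weights so that $\max(t_0,t_1)=1$. The second part of (7) is immediate. The first is immediate if $t_0=1$, and follows from (F1) if $t_1=1$ and $\nu_1>1$.

Suppose then that $t_1=1$ and $\nu_1\le1$. We know that $r_1\ge\epsilon m_1$, with $\epsilon=1/\kappa$. By (F1), applied to $\lceil(1-\epsilon/2)m_1\rceil$ of the rows, $S_1$ has at least that many eigenvalues above some $c>0$ whp. Hence

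$$(1-\epsilon)m_1\ge\operatorname{tr}(S_1M^{-1})\ge(1-\epsilon/2)\,m_1\frac{c}{c+t_0}. \tag{17}$$

This bounds $t_0$ away from zero and proves (7).

*Condition (14).* If $\kappa=1$, then $M=\Omega=I$ and $N(V)=p$. If both weights are positive, then $P_1=m_1(1-1/\kappa)+o_P(p)$ by Lemma 10(ii). Also $(I-U_1)^{-1}U_1$ is proportional to $A_1$, and $V$ is proportional to $U_1$. Lemma 11(c) gives

$$N(V)/\lambda_{\min}(V)^2\le e_1+\kappa^2(p-P_1)=p\{\kappa^2-\nu_1(\kappa-1)^2\}+o_P(p).$$

If $t_0=0$, then $U_1=I$ and $k=m_1/(m_1-p)\le\kappa$. Lemma 11(a) bounds the same ratio by $m_1p/(m_1-p)=pk^2-m_1(k-1)^2$.

In each case (14) holds with $d=d_1$, and Lemma 12 applies. ∎

### B.2 Proof of Theorem 5

*Upper bound.* Put $\mu_1=\delta$, $\mu_2=0$, $A_1=\Gamma_1$ and $A_2=\Gamma_2/p$. After known rescalings, the data are those of Lemma 13, with $n_1-1$ and $n_2$ centred vectors. In probability under the alternative prior,

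$$\Delta/\sqrt p\to\tau',\qquad \operatorname{cond}(\Sigma_1^{-1}\Sigma_2)\to\frac{1-h_2}{1-h_1}\qquad(h_1\ge h_2).$$

The condition number is exactly 1 if $h_1=h_2$.

If $\nu_1+\nu_2\le1$, take $h_1=h_2\uparrow1$. Then $d(h)\ge(1+h_1)/(1-h_1)\to\infty$, so $\beta_2\to\alpha$.

Otherwise, take $k=1$ or $1<k<\min(\kappa,\kappa_*)$. Then

$$z_k=\frac{\nu_1+k\nu_2}{\nu_1+\nu_2-1}>k.$$

For $k<z<z_k$, put $h_1=1-1/z$ and $h_2=1-k/z$. These satisfy $\sum_i\nu_ih_i<1$ and $(1-h_2)/(1-h_1)=k$. Moreover,

$$d(h)=z^2-\nu_1(z-1)^2-\nu_2(z-k)^2\to f(k)\qquad\text{as }z\uparrow z_k.$$

Letting $k\to\min(\kappa,\kappa_*)$ gives $\limsup\beta_2\le\Pi(d_2)$.

*Condition (7).* By affine invariance, assume $A_i=\sigma_i^2\Lambda_i$, where $\Lambda_2=I\preceq\Lambda_1\preceq\kappa I$ and $\sigma_1^2+\sigma_2^2=1$. Then $I\preceq\Omega\preceq\kappa I$. Divide $S_i$ by $p\sigma_i^2$, adjust the weights accordingly, and scale them so that $\max(t_1,t_2)=1$. The second part of (7) is immediate.

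We first show that $S_1+S_2\succeq cI$ whp. For a unit vector $u$, the variable $u'(S_1+S_2)u$ is stochastically at least $\chi^2_{m_1+m_2}/p$. It is therefore below $x^2$ with probability at most $(Cx)^{m_1+m_2}$. Since $\|S_1+S_2\|\le C$ whp, it suffices to check a net of mesh $cx$, which has at most $(C/x)^p$ points. As $\nu_1+\nu_2>1$, the union bound tends to zero for small fixed $x$.

Rule (3) implies $k(t)\in[1/\kappa,\kappa]$. Together with $r_1+r_2=m_1+m_2-p$, this gives $r_i\ge\epsilon m_i$ for a fixed $\epsilon>0$. Suppose $t_1=1$; the case $t_2=1$ is symmetric. If $\nu_1>1$, then $M\succeq S_1\succeq cI$ whp by (F1). If $\nu_1\le1$, use $M\preceq S_1+Ct_2I$. The argument for (17), with $Ct_2$ in place of $t_0$, bounds $t_2$ away from zero. Then $M\succeq t_2(S_1+S_2)\succeq cI$ whp.

*Condition (14).* Write $k$ and $\psi$ for the values at the solution of (3). In Lemma 10 we have

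$$U_1+U_2=I,\qquad \operatorname{cond}(U_2^{-1}U_1)\le\kappa,\qquad V=\gamma_1U_1+\gamma_2U_2,\qquad \gamma_2/\gamma_1=\psi.$$

The definition of $k$ and the identity $r_1+r_2=m_1+m_2-p$ give

$$\frac{m_1}{r_1}=k\,\frac{m_2}{r_2}=\frac{m_1+km_2}{m_1+m_2-p}.$$

By Lemma 10(ii), $e_i=m_i(m_i/r_i-1)+o_P(p)$. Therefore

$$e_1+k^2e_2=pf(k)+o_P(p),\qquad e_2+k^{-2}e_1=p\tilde f(1/k)+o_P(p), \tag{18}$$

where $\tilde f$ is $f$ with $\nu_1$ and $\nu_2$ interchanged. For $x\ge1$,

$$f(x)-\tilde f(x)=\frac{(x^2-1)(\nu_2-\nu_1)}{\nu_1+\nu_2-1}\ge0,$$

so both functions are at most $d_2$ on $[1,\kappa]$. Rule (3) leaves three cases.

- If $\psi=1$, then $V$ is a multiple of $I$. Lemma 11(a) bounds $N(V)/\lambda_{\min}(V)^2$ by $e_1+e_2$. This is at most the first expression in (18) if $k\ge1$, and at most the second if $k\le1$.
- If $\psi<1$, then $k=\kappa$ and $\gamma_1>\gamma_2$. Lemma 11(b) bounds the ratio by the first expression in (18).
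- If $\psi>1$, then $k=1/\kappa$ and $\gamma_2>\gamma_1$. Lemma 11(b), with the samples interchanged, bounds it by the second expression.

Thus (14) holds with $d=d_2$, and Lemma 12 completes the proof. ∎

### B.3 Proof of Theorem 8

*Upper bound.* Let $\nu_1>1$. Put $\mu_g=0$ and $A_g=I/p$. Give the samples $i<g$ independent one-sample priors as in Appendix B.1, with $1<k_i<\nu_i/(\nu_i-1)$. Write

$$d_{(i)}=k_i^2-\nu_i(k_i-1)^2,\qquad d=\sum_{i<g}d_{(i)},$$

and use $\tau'd_{(i)}/d$ in place of $\tau'$ in sample $i$.

The eigenvalues of $A_1,\dots,A_{g-1}$ are bounded away from zero whp. Hence

$$\Delta=\{1+o_P(1)\}\sum_{i<g}\mu_i'A_i^{-1}\mu_i=\{\tau'+o_P(1)\}\sqrt p.$$

Also, whp, $\operatorname{cond}(\Sigma_i^{-1}\Sigma_l)\le\operatorname{cond}(\Sigma_i)\operatorname{cond}(\Sigma_l)<\kappa_*^2$ for all $i,l$.

The log likelihood ratios of the independent samples add, and the constants $s_i$ of Lemma 13 satisfy $\sum_is_i^2=\tau'^2/(2d)$. So (16) holds with $d$ in place of $d(h)$. As $k_i\uparrow\nu_i/(\nu_i-1)$, we have $d\to d_g^*$.

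If $\nu_1\le1$, put the prior on the first sample only, and take $\mu_i=0$ and $A_i=I/p$ for $i>1$. Every $k>1$ is now allowed, and $k^2-\nu_1(k-1)^2\to\infty$ as $k\to\infty$. Hence $\beta_g(\tau,\infty)\to\alpha$.

*Attainment.* Let $\nu_1>1$ and let the covariances be arbitrary. Transform the contrasts by $\Omega^{-1/2}$, so that

$$\Lambda_i=\Omega^{-1/2}(b_ib_i'\otimes A_i)\Omega^{-1/2},\qquad \sum_i\Lambda_i=I.$$

In the normalization of Lemma 10, the weights are $p/r_i\in[c,C]$. By (F1), $S_i\succeq c\Lambda_i$ whp, so (7) holds. Equation (4) gives $R=V=I$ and $U_i=\Lambda_i$.

Each $U_i$ has rank $p$ and norm at most one. Thus $0\le P_i\le p$ and $\sum_iP_i=(g-1)p$. The convex function $\sum_im_iP_i/(m_i-P_i)$ is maximized on this simplex at a vertex, where one $P_i$ is zero and the others equal $p$. In the limit, the largest value is obtained by omitting the largest sample. By Lemma 11(a), $N(I)\le d_g^*p+o(p)$, and Lemma 12 applies. ∎
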